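\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\curl}{\operatorname{curl}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Recovering the currents from the surface height\\ in some non-linear water-tank problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the surface height $h$ determines the currents $v$ in the full non-linear, inviscid shallow water equations in two horizontal dimensions. We prove that every smooth solution satisfies an identity $\cQ[h]\,v=\cP[h]$, where $\cQ$ and $\cP$ are universal polynomials in the derivatives of $h$ of order at most seven. At a given point, $\cQ[h]\neq0$ for an open and dense set of flows. We then build a symmetry-preserving observer which uses an a priori bound, but no initial guess and no boundary condition. For a generic smooth flow, and away from the wall, it is exact after an arbitrarily short time, and its error is at most proportional to the $C^2$ norm of a small noise. Finally we classify the ambiguous flows in the analytic class. In a non-rotating tank with an analytic wall, two distinct analytic flows which have the same height, and whose currents do not vanish identically on the wall, are either opposite steady flows, or mirror-image axisymmetric flows in a disc or an annulus.
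\end{abstract}

\section{Introduction}

This study comes from a basic question of data assimilation in oceanography: satellites measure the height of the sea surface, whereas one wants to know the currents. We consider it for a perfect fluid in a tank, governed by the Saint-Venant equations. The equations are not linearized, and the flows may be large and rotational.

Auroux and Bonnabel \cite{AB} designed for this problem an observer invariant under rotations and translations. They proved that the height error tends to zero for the system linearized around the fluid at rest, and they treated the non-linear system numerically. The linearized system cannot settle the question. Without Coriolis force, every divergence-free current tangent to the wall is a stationary solution of it with a flat surface, so no observer can detect such a current (see also \cite[Section 3.5]{AAR}). If eddies are visible at all, they are visible through the non-linear terms.

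The idea that the history of the mass field determines the velocity goes back to Charney, Halem and Jastrow \cite{CHJ}. For the shallow water equations, the closest earlier work is that of Ghil, Shkoller and Yangarber \cite{GSY}. They derived an exact diagnostic system for the velocity in terms of the height and its time derivatives. It is a system of partial differential equations, to be solved over the whole domain, and it need not be elliptic. Convergence of non-linear observers has been proved for one-dimensional flows with small velocities \cite{GGK}, for the planetary geostrophic model \cite{FLT}, and for viscous compressible flows when both density and velocity are measured \cite{Fe}. In \cite{UYZ} a compressible Euler flow is recovered by probing it with sources. Here the measurement is passive, and there is no viscosity to damp what is not seen.

Our first contribution is that, for a generic flow, no partial differential equation has to be solved. The current at a point is a \emph{rational function} of finitely many derivatives of the height at that point (Theorem \ref{thm1}). The geostrophic relation is a formula of this kind, but it is approximate and it requires rotation. Ours is exact wherever its denominator does not vanish, with or without rotation.

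The second contribution is an observer which is symmetry-preserving in the sense of \cite{BMR,AB} and does not differentiate the data in time. It needs the height only near the point of interest. For a generic flow satisfying a known bound, it returns the exact current at interior points after any short time (Theorem \ref{thm2}).

The third contribution concerns the flows that are not generic. Time reversal and reflections produce pairs of flows with the same height. We prove that in a non-rotating tank with an analytic wall there are no other pairs, among analytic flows that slip somewhere along the wall (Theorem \ref{thm3}). In this class, the symmetries of the model are thus the only obstruction to observability.

Several of our tools are classical. The evolution of the velocity gradient along particle paths is used, for instance, in \cite{LT}. Proving generic observability by counting dimensions is standard for ordinary differential equations \cite{GK}, and so is the algebraic view of observability \cite{DF}. In the usual genericity theorems the system or the output is perturbed, whereas here both are fixed and only the solution varies. The count works because a current shifts the frequency of short gravity waves, an effect used in practice to measure currents by radar \cite{YRZ}. To our knowledge the three theorems are new.

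Section \ref{sec:local} presents the model, the local formula and the observer, and proves Theorems \ref{thm1} and \ref{thm2}. Section \ref{sec:pairs} classifies the analytic flows with a common height. Section \ref{sec:ccl} lists what remains open.

\section{Water-tank system, local formula, and observer design}\label{sec:local}

\subsection{Saint-Venant model}

The tank is a bounded connected open set $\Omega\subset\RR^2$. The height $h>0$ and the current $v$ satisfy
\begin{align}
\partial_t h+\nabla\cdot(hv)&=0,\label{sv1}\\
\partial_t v+(v\cdot\nabla)v+fJv+g\nabla h&=0,\label{sv2}
\end{align}
with $v\cdot{\bf n}=0$ on the wall $\partial\Omega$. Here $g>0$ is the gravity, $J$ is the rotation by $\pi/2$, and the Coriolis parameter $f$ is a constant. The water tank of \cite{AB} has $f=0$. As the fluid is inviscid, no condition is put on the tangential velocity.

Fix $T_1>0$. We denote by $\cS$ the set of $C^\infty$ solutions on $[0,T_1]\times\bar\Omega$ in either of two settings:
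\begin{itemize}
\item the wall is $C^\infty$, and $f$ is arbitrary;
\item $\Omega$ is a rectangle, $f=0$, and we keep the solutions whose doubly periodic extension by mirror reflections is $C^\infty$.
\end{itemize}
With the $C^\infty$ topology, $\cS$ is completely metrizable. A subset is \emph{residual} if it contains a countable intersection of open dense sets. It is then dense.

We use the following consequence of the classical well-posedness theory (\cite{Sch,BdV} for a smooth wall, \cite{Ma} in the periodic case; the zeroth-order Coriolis term does not affect it).
\begin{itemize}
\item[(W)] Let $U=(h,v)\in\cS$, let $t_0\in[0,T_1]$, and let $\phi$ range over a finite-dimensional subspace of $C_c^\infty(\Omega)^3$. For small $\phi$ there is $U_\phi\in\cS$ with $U_\phi(t_0)=U(t_0)+\phi$, and $U_\phi\to U$ as $\phi\to0$.
\end{itemize}
Such perturbations leave the compatibility conditions at the wall untouched.

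\subsection{Model symmetries}\label{sec:sym}

Equations \eqref{sv1}-\eqref{sv2} are invariant under the group $SE(2)$ of rotations and translations. When $f=0$ they are also invariant under reflections, and under the time reversal $(t,v)\mapsto(-t,-v)$. A symmetry which fixes the height of a flow, but not its current, makes that current impossible to identify. This happens in two cases:
\begin{itemize}
\item a steady flow $(h,v)$ has the same height as $(h,-v)$;
\item an axisymmetric flow, steady or not, has the same height as its \emph{mirror image}, which has the same radial velocity and the opposite azimuthal velocity.
\end{itemize}
So any formula giving $v$ in terms of $h$ must degenerate on some flows.

\subsection{A local formula for the currents}

\begin{thm}\label{thm1}
There exist a scalar polynomial $\cQ[h]$ and a vector polynomial $\cP[h]$ in the space and time derivatives of $h$ of order at most $7$, with constant coefficients depending only on $f$ and $g$, such that:
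\begin{enumerate}
\item every smooth solution of \eqref{sv1}-\eqref{sv2}, on any open set of space-time, satisfies
\begin{equation}\label{law}
\cQ[h]\,v=\cP[h];
\end{equation}
\item under $SE(2)$, $\cQ[h]$ transforms as a scalar and $\cP[h]$ as a vector;
\item for each $(t,x)\in[0,T_1]\times\Omega$, the flows with $\cQ[h](t,x)\ne0$ form an open dense subset of $\cS$.
\end{enumerate}
\end{thm}

Apply the last statement to a countable dense set of points. For a residual set of flows, $v=\cP[h]/\cQ[h]$ on an open dense subset of space-time. The height of such a flow on an arbitrarily small open set determines its current on that set, among all smooth solutions. The condition $\cQ[h]\ne0$ involves the measured quantity only.

The formula comes from an explicit relation along particle paths. We identify $\RR^2$ with $\CC$ when convenient, and define from the height alone
\begin{equation}\label{coef}
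\ell=\frac1h,\qquad a=g\Delta h+\frac{f^2}2,\qquad
\mu=\frac g2(\partial_1^2h-\partial_2^2h)+ig\,\partial_1\partial_2h .
\end{equation}
We also introduce the strain $S$ and its ratio to the height:
$$
S=\tfrac12(\partial_1v_1-\partial_2v_2)+\tfrac i2(\partial_2v_1+\partial_1v_2),\qquad \Sigma_v=S/h .
$$

\begin{lem}\label{lem1}
Let a prime denote $\partial_t+v\cdot\nabla$. Every smooth solution satisfies
\begin{equation}\label{path}
\Sigma_v'=-if\Sigma_v-\ell\mu,\qquad
\ell'''+2a\ell'+a'\ell=4\re(\Sigma_v\bar\mu).
\end{equation}
\end{lem}

Indeed, the gradient of \eqref{sv2} is $(\nabla v)'=-(\nabla v)^2-fJ\nabla v-g\nabla^2h$. With $\delta=\nabla\cdot v$ and $\zeta=\curl v+f$, its components are
$$
\delta'=-\tfrac12\delta^2-2|S|^2+\tfrac12\zeta^2-a,\qquad S'=-(\delta+if)S-\mu,\qquad \zeta'=-\delta\zeta .
$$
By \eqref{sv1}, $\ell'=\delta\ell$. This gives the first identity, the conservation of the potential vorticity $\ell\zeta$, and
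$$
2\ell\ell''-\ell'^2+2a\ell^2+4|\Sigma_v|^2=(\ell\zeta)^2 .
$$
Differentiating once more and dividing by $2\ell$ gives the second identity, and the Lemma is proved.

Once $h$ is known, a particle path is determined by its position and velocity at one time. So \eqref{path} is a constraint on only four numbers, the values of $v$ and $\Sigma_v$ at one point.

\subsection{A symmetry-preserving observer}

Let $\eta$ be a measurement of $h$ on an open set $O\subset\Omega$, continuous in time with values in $C^2$. Let $a_\eta$ and $\mu_\eta$ be given by \eqref{coef} with $\eta$ in place of $h$. The observer has two parameters, a window length $T$ and a bound $V$.

To estimate $v(t,x)$, take $\xi\in\RR^2$ and $\varpi\in\RR^3\times\CC$. Solve backwards, for $\tau\in[t-T,t]$,
\begin{equation}\label{obs1}
\ddot X+fJ\dot X+g\nabla\eta(\tau,X)=0,\qquad X(t)=x,\quad \dot X(t)=\xi,
\end{equation}
and then the linear system
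\begin{equation}\label{obs2}
\ddot\lambda=e-a_\eta\lambda,\qquad
\dot e=-a_\eta\dot\lambda+4\re(\Sigma\bar\mu_\eta),\qquad
\dot\Sigma=-if\Sigma-\lambda\mu_\eta ,
\end{equation}
with coefficients evaluated at $(\tau,X(\tau))$ and with $(\lambda,\dot\lambda,e,\Sigma)(t)=\varpi$. Eliminating $e$ shows that \eqref{obs2} is a copy of \eqref{path}, in which $\lambda$ stands for $\ell$. The output error is
$$
\cR_\eta(\xi,\varpi)=\lambda-\frac1{\eta(\cdot,X)}\in L^2(t-T,t).
$$
The estimate $\hat v(t,x)$ is the $\xi$-component of any minimizer of $\norm{\cR_\eta}_{L^2}$ over $|\xi|\le V$, $|\varpi|\le V$. Every step commutes with $SE(2)$.

When $\eta=h$, Lemma \ref{lem1} shows that $\cR_h$ vanishes at
$$
\xi_*=v(t,x),\qquad \varpi_*=(\ell,\ \ell',\ \ell''+a\ell,\ \Sigma_v)(t,x).
$$

\begin{thm}\label{thm2}
There is a residual set of flows $(h,v)\in\cS$ with the following property. Let $O\subset\Omega$ be open and $K\subset O$ compact. Let $V$ bound $|\xi_*|$ and $|\varpi_*|$ on $[0,T_1]\times K$, and let $T\in(0,T_1]$ satisfy
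\begin{equation}\label{window}
VT+gT^2\sup|\nabla h|<\operatorname{dist}(K,\RR^2\setminus O).
\end{equation}
Then there are $C,\varepsilon_0>0$ such that, if $\varepsilon=\sup_t\norm{\eta(t)-h(t)}_{C^2(O)}\le\varepsilon_0$, the observer is well defined on $[T,T_1]\times K$ and
\begin{equation}\label{err}
\sup_{[T,T_1]\times K}|\hat v-v|\le C\varepsilon .
\end{equation}
In particular, $\hat v=v$ on this set when the measurements are exact.
\end{thm}

No initial guess is involved, so the convergence is global. Since $\cR_\eta$ is affine in $\varpi$, the only non-convex part of the computation is a search over a disc of $\RR^2$, and different points are treated independently. Rough data can first be smoothed by an isotropic kernel, as in \cite{AB}. If the raw error is bounded by $\epsilon$, a smooth radial kernel of unit mass and radius $\epsilon^{1/4}$ gives $\varepsilon=O(\epsilon^{1/2})$ on a slightly smaller set.

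\subsection{Proof of theorem \ref{thm1}}

Regard $\xi\in\RR^2$ and $\Sigma\in\CC\simeq\RR^2$ as independent variables. Consider the vector field
$$
\cD=\partial_t+\xi\cdot\nabla_x-(g\nabla h+fJ\xi)\cdot\nabla_\xi-(if\Sigma+\ell\mu)\cdot\nabla_\Sigma
$$
and the functions
$$
E_3=\cD^3\ell+2a\,\cD\ell+\ell\,\cD a-4\re(\Sigma\bar\mu),\qquad E_{k+1}=\cD E_k .
$$
By \eqref{sv2} and Lemma \ref{lem1}, $\cD$ is tangent to the graph $\{\xi=v,\ \Sigma=\Sigma_v\}$, and $E_3$ vanishes on it. Hence
\begin{equation}\label{Ezero}
E_k(t,x,v,\Sigma_v)=0\qquad\text{for all }k\ge3 .
\end{equation}
Each $E_k$ is a polynomial in $\xi$, $\Sigma$, $1/h$ and the derivatives of $h$ of order at most $k$. With $D_\xi=\partial_t+\xi\cdot\nabla_x$, induction on $k$ gives
\begin{equation}\label{top}
E_k=-h^{-2}\big(D_\xi^kh-gh\,D_\xi^{k-2}\Delta h\big)+\text{terms of order at most }k-1\text{ in }h .
\end{equation}
Moreover $E_k$ is affine in $\Sigma$, and its linear part, of order $k-1$ in $h$, is
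\begin{equation}\label{linS}
\partial_\Sigma E_k\cdot\Theta=-4\re\Big(\Theta\ \overline{(\cD+if)^{k-3}\mu}\Big).
\end{equation}

Place the point under study at the origin. Let $\cJ_N$ be the vector space of spatial Taylor polynomials $j$ of degree at most $N$ of the pair $(h,v)$. Equations \eqref{sv1}-\eqref{sv2} express the list $\pi(j)$ of the space and time derivatives of $h$ of order at most $N$ as a polynomial function of $j$. Thus for $k\le N$, $E_k$ is a function of $(j,\xi,\Sigma)$, which depends on $j$ only through $\pi(j)$. By the Cauchy-Kovalevskaya theorem every $j$ with $h>0$ comes from a local solution, so \eqref{Ezero} is an identity in $j$.

Below, $h$ and $v$ denote the values at the origin. The next Lemma expresses the Doppler effect.

\begin{lem}\label{lem2}
Let $c^2=gh$, let $\nu\in\RR^2$ be a unit vector, and let $\omega=(\xi-v)\cdot\nu$. For $2\le k\le N$, let $\partial_{k,\nu}$ be the derivative with respect to $j$ in the direction $(1,-g\nu/c)\,(\nu\cdot x)^k$. Then $\partial_{k,\nu}$ annihilates every function of the Taylor coefficients of degree less than $k$, and for $3\le k\le N$
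\begin{align}
\partial_{k,\nu}E_k&=-k!\,h^{-2}\,(c+\omega)^{k-2}\,\omega\,(2c+\omega),\label{dop1}\\
\partial_{k-1,\nu}(\partial_\Sigma E_k\cdot\Theta)&=-2g\,(k-1)!\,(c+\omega)^{k-3}\re(\Theta\,\bar\nu^{2}).\label{dop2}
\end{align}
In \eqref{dop2}, $\nu$ is read as a complex number.
\end{lem}

The first statement is clear. Since the system is quasilinear, the space-time derivatives of order $k$ depend on the spatial derivatives of order $k$ exactly as they do for the constant-coefficient system
$$
(\partial_t+v\cdot\nabla)\tilde h+h\nabla\cdot\tilde v=0,\qquad(\partial_t+v\cdot\nabla)\tilde v+g\nabla\tilde h=0 .
$$
The solution of this system with the given data is $\tilde h=(\nu\cdot(x-vt)+ct)^k$, $\tilde v=-g\nu\tilde h/c$. On it, $D_\xi$ contributes a factor $c+\omega$ and $\nabla$ a factor $\nu$. Inserting this in \eqref{top} and \eqref{linS} proves the Lemma.

Take $N=7$. Write everything in real coordinates, and then let $j$ and $(\xi,\Sigma)\in\CC^4$ be complex, with $h\ne0$. Formulas \eqref{Ezero} and \eqref{dop1} are algebraic and remain true. Let
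$$
Z=\{(j,\xi,\Sigma):\ \xi\ne v(j),\ E_3=\dots=E_7=0\}.
$$
At a point of $Z$, choose $\nu$ with $\omega\neq0$. Then choose the sign of $c$ so that $c+\omega$ and $2c+\omega$ are both non-zero. By Lemma \ref{lem2}, the matrix $(\partial_{k,\nu}E_l)_{3\le k,l\le7}$ is triangular and invertible. Hence $\dim Z\le\dim\cJ_7+4-5$, and the projection of $Z$ is contained in a proper algebraic subset $Y$ of the complexified space $\cJ_7$. We add $\{h=0\}$ to $Y$.

Let $j\notin Y$ and $\pi(j')=\pi(j)$. By \eqref{Ezero}, the point $(v(j'),\Sigma_v(j'))$ is a common zero of $E_3,\dots,E_7$ for $j'$, hence for $j$. So $v(j')=v(j)$.

Let $W$ be the Zariski closure of the image of $(\pi,v)$. It is irreducible. The image of the complement of $Y$ contains a dense open subset of $W$, and we have just shown that the projection $(\pi,v)\mapsto\pi$ is injective on it. A dominant injective morphism of irreducible complex varieties is birational \cite[Lecture 7]{Ha}. Hence there are complex polynomials $\cQ_0$, $\cP_0$ with
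$$
\cQ_0(\pi(j))\,v(j)=\cP_0(\pi(j))\quad\text{for all }j,\qquad \cQ_0\circ\pi\not\equiv0 .
$$

For real arguments, put $\cQ_1=|\cQ_0|^2$ and $\cP_1=\re(\overline{\cQ_0}\,\cP_0)$, componentwise. These real polynomials satisfy the same identity. A rotation $R$ acts linearly on $\pi(j)$ and sends $v$ to $Rv$. Therefore
$$
\cQ(\pi)=\int_{SO(2)}\cQ_1(R\cdot\pi)\,dR,\qquad \cP(\pi)=\int_{SO(2)}R^{-1}\cP_1(R\cdot\pi)\,dR
$$
satisfy statements 1 and 2. Since $\cQ_1\ge0$, the polynomial $\cQ\circ\pi$ is not zero, so its zero set in $\cJ_7$ is nowhere dense. Apply (W) to polynomials of degree at most $7$ multiplied by a cut-off function. This realizes every small change of $j$ at $(t,x)$ by a nearby flow, and gives the density in statement 3. Openness is clear. Theorem \ref{thm1} is proved.

\subsection{Proof of theorem \ref{thm2}}

We call a point $(t,x)$ \emph{regular} if the map
$$
E=(E_3,\dots,E_9):\ (\xi,\Sigma)\in\RR^4\longmapsto\RR^7
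$$
vanishes only at $(v,\Sigma_v)(t,x)$, and has an injective differential there.

\begin{lem}\label{lem3}
For a residual set of flows in $\cS$, all points $(t,x)$ with $t$ rational and $x\in\Omega$ are regular.
\end{lem}

To prove the Lemma, we work in the real space $\cJ_9$, with $h>0$ and $c=\sqrt{gh}$. Let $d=\dim\cJ_9$. Since $E$ is affine in $\Sigma$, at a point which is not regular one of the following holds.
\begin{itemize}
\item[(i)] $E(j,\xi,\Sigma)=0$ for some $\xi\neq v$ and some $\Sigma$.
\item[(ii)] $\partial_\xi E\cdot\theta+\partial_\Sigma E\cdot\Theta=0$ at $(v,\Sigma_v)$, for some $|\theta|=1$ and some $\Theta$.
\item[(iii)] $\partial_\Sigma E\cdot\Theta=0$ at $\xi=v$, for some $|\Theta|=1$.
\end{itemize}
Each case consists of seven equations, with $4$, $3$ and $1$ auxiliary parameters respectively. In each case Lemma \ref{lem2} provides seven directions in $\cJ_9$ in which the Jacobian matrix is triangular and invertible:
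\begin{itemize}
\item in (i), use \eqref{dop1} with $\nu=(\xi-v)/|\xi-v|$;
\item in (ii), take $\nu=\theta$; differentiating \eqref{dop1} at $\omega=0$ gives the diagonal entries $-2\,k!\,h^{-2}c^{k-1}$;
\item in (iii), use \eqref{dop2} with $\nu^2=\Theta$.
\end{itemize}
These directions have degree at least $2$, so they change neither $v$ nor $\Sigma_v$. The set $\mathcal B$ of non-regular $j$ is therefore the union of the projections of three manifolds of dimension at most $d-3$. In particular it is a countable union of compact sets $\mathcal B_n$.

Fix a time $t_0$, a compact set $K_0\subset\Omega$, and a flow $U$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $K_0$, and consider the data $U(t_0)+\chi\phi$ with $\phi\in\cJ_9$. For $x$ near $K_0$ and $j\in\cJ_9$, exactly one $\phi$ gives these data the Taylor polynomial $j$ at $x$, and it depends smoothly on $(x,j)$. So the $\phi$ which produce a non-regular point in $K_0$ lie in smooth images of manifolds of dimension at most $d-1$. They form a null set.

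By (W), the flows whose Taylor polynomials on $\{t_0\}\times K_0$ avoid $\mathcal B_n$ are thus dense. They form an open set by compactness. Intersecting over $n$, over rational $t_0$, and over an exhaustion of $\Omega$ proves the Lemma.

Take now a flow given by Lemma \ref{lem3}, and write $z=(\xi,\varpi)$. By \eqref{window}, for small $\varepsilon$ all the trial paths \eqref{obs1} issued from $K$ stay in a fixed compact subset of $O$. The observer is then well defined. Fix $(t,x)\in[T,T_1]\times K$ and a rational time $\tau_0\in(t-T,t)$.

\paragraph{The only zero of $\cR_h$ is $z_*$.}
If $\cR_h(z)=0$, then $\lambda=\ell(\cdot,X)$. By \eqref{obs1}-\eqref{obs2}, $(\tau,X,\dot X,\Sigma)$ is an integral curve of $\cD$ along which $E_3=0$. All the $E_k$ then vanish along it. Since $(\tau_0,X(\tau_0))$ is regular, the curve meets the invariant graph $\{\xi=v,\ \Sigma=\Sigma_v\}$, and so lies in it. Thus $X$ is the true particle path, and $z=z_*$.

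\paragraph{The differential of $\cR_h$ at $z_*$ is injective.}
Let $z_1$ be in its kernel, and let $z=z_*+sz_1$. All the functions involved are smooth in $(s,\tau)$, so $\lambda-\ell(\cdot,X)=O(s^2)$ together with its $\tau$-derivatives. The curve $(\tau,X,\dot X,\Sigma)$ is therefore an integral curve of $\cD$ up to $O(s^2)$, and $E=O(s^2)$ along it. By regularity, its distance to the graph at time $\tau_0$ is $O(s^2)$. By Gronwall's lemma the same holds at time $t$, where $X=x$. So $\xi$ and $\Sigma(t)$ differ from their true values by $O(s^2)$. The same then holds for $X$, for $\lambda$ and its derivatives, and for $e=\ddot\lambda+a\lambda$. Hence $z_1=0$.

\paragraph{The error estimate.}
These two facts give $c_0>0$ such that
\begin{equation}\label{coer}
\norm{\cR_h(z)}_{L^2}\ge c_0|z-z_*|
\end{equation}
for all admissible $z$ and all $(t,x)\in[T,T_1]\times K$. Otherwise, take a convergent sequence of $(t,x,z)$ along which $\norm{\cR_h(z)}/|z-z_*|\to0$. The first fact forces $z-z_*\to0$, and a limit of $(z-z_*)/|z-z_*|$ contradicts the second.

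Gronwall's lemma also shows that replacing $h$ by $\eta$ changes $X$ by $O(\varepsilon)$. Since $h$ is smooth, the coefficients of \eqref{obs2} change by $O(\varepsilon)$ too. Thus $\norm{\cR_\eta-\cR_h}\le C_1\varepsilon$ uniformly. A minimizer $\hat z$ satisfies
$$
c_0|\hat z-z_*|\le\norm{\cR_\eta(\hat z)}+C_1\varepsilon\le\norm{\cR_\eta(z_*)}+C_1\varepsilon\le2C_1\varepsilon .
$$
This is \eqref{err}, and Theorem \ref{thm2} is proved.

\section{Analytic flows with the same height}\label{sec:pairs}

The previous section does not say which flows are ambiguous. We now use the wall to answer this question in the real-analytic class, with no genericity assumption. Throughout, $I$ is an open time interval, as short as one wishes.

\subsection{Classification by symmetries}

\begin{thm}\label{thm3}
Let $f=0$, and let the wall $\partial\Omega$ be real-analytic. Let $(h,v)$ and $(h,\tilde v)$ be solutions of \eqref{sv1}-\eqref{sv2} with the same height, tangent to the wall and real-analytic on $I\times\bar\Omega$. Assume that $v$ is not identically zero on $I\times\partial\Omega$. Then one of the following holds:
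\begin{itemize}
\item[(a)] $\tilde v=v$;
\item[(b)] the flows are steady, and $\tilde v=-v$;
\item[(c)] $\Omega$ is a disc or a concentric annulus, the flows are axisymmetric, and $\tilde v$ is the mirror image of $v$.
\end{itemize}
\end{thm}

Cases (b) and (c) are the two cases of subsection \ref{sec:sym}. So in this class at most two flows share a height. If the tank is not axisymmetric, every unsteady flow of the class is determined by its height. The assumption on the wall can be read on the data: there $g\,\partial_{\bf n}h=-\kappa|v|^2$, where ${\bf n}$ is the inward normal and $\kappa$ the curvature.

Analyticity cannot be replaced by $C^\infty$ smoothness. In a disc, take a steady axisymmetric swirl supported near the wall, and add a small compactly supported circular vortex in the quiet region. Reversing the small vortex alone does not change the height.

The first step of the proof also gives a result for rotating tanks, which covers the rectangle.

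\begin{prop}\label{prop1}
Let $f\neq0$, and let the wall contain an open analytic arc $\Gamma$ with a point of zero curvature. Two solutions which are analytic on $I\times(\Omega\cup\Gamma)$, are tangent to $\Gamma$ and have the same height are equal.
\end{prop}

\subsection{Equations near the wall}

Replacing $h$ by $gh$, we take $g=1$. Let $f=0$, and put $m=(v+\tilde v)/2$, $w=(v-\tilde v)/2$. Then
\begin{align*}
&\partial_th+\nabla\cdot(hm)=0, &&\partial_tm+(m\cdot\nabla)m+(w\cdot\nabla)w+\nabla h=0,\\
&\nabla\cdot(hw)=0, &&\partial_tw+(m\cdot\nabla)w+(w\cdot\nabla)m=0 .
\end{align*}
If $w\equiv0$ we have (a), and if $m\equiv0$ we have (b). We assume that neither holds, and prove (c).

Let $\Gamma$ be a component of the wall on which $v\not\equiv0$. Let $s$ be its arclength, ${\bf t}$ its unit tangent, oriented so that ${\bf n}=J{\bf t}$, and $\partial_s{\bf t}=\kappa{\bf n}$. Let $y$ be the distance to $\Gamma$, and $\rho=1-\kappa y$. Write
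$$
m=\alpha\,{\bf t}+\beta\,{\bf n},\qquad w=p\,{\bf t}+r\,{\bf n}.
$$
The equations become
\begin{align}
&\rho h_t+(h\alpha)_s+(\rho h\beta)_y=0,\label{e1}\\
&(hp)_s+(\rho hr)_y=0,\label{e2}\\
&p_t+\rho^{-1}\big[(\alpha p)_s-\kappa(\alpha r+p\beta)\big]+\beta p_y+r\alpha_y=0,\label{e3}\\
&r_t+\rho^{-1}\big[\alpha r_s+p\beta_s+2\kappa\alpha p\big]+(\beta r)_y=0,\label{e4}\\
&\alpha_t+\rho^{-1}\big[\alpha\alpha_s+pp_s+h_s-\kappa(\alpha\beta+pr)\big]+\beta\alpha_y+rp_y=0,\label{e5}\\
&\beta_t+\rho^{-1}\big[\alpha\beta_s+pr_s+\kappa(\alpha^2+p^2)\big]+\beta\beta_y+rr_y+h_y=0 .\label{e6}
\end{align}
We also use $Q=\curl m/h$ and $R=\curl w/h$, which are given by
\begin{equation}\label{curl}
\rho hQ=\beta_s-(\rho\alpha)_y,\qquad \rho hR=r_s-(\rho p)_y .
\end{equation}
The potential vorticities $Q\pm R$ are transported by $m\pm w$, so
\begin{equation}\label{pv}
Q_t+m\cdot\nabla Q+w\cdot\nabla R=0,\qquad R_t+m\cdot\nabla R+w\cdot\nabla Q=0 .
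\end{equation}

An integer subscript denotes a Taylor coefficient in $y$, as in $h=\sum_k h_k(t,s)y^k$. ``Order $k$'' of an equation means its coefficient of $y^k$. A prime now denotes the derivative of a function of one variable. The boundary condition is $\beta_0=r_0=0$.

Analyticity is used in two ways. A function whose Taylor coefficients all vanish is zero in $I\times\Omega$. A product vanishes identically on $I\times\Gamma$ only if one factor does. Note that $\kappa\not\equiv0$, since $\Gamma$ is a closed curve.

\subsection{Proof of theorem \ref{thm3}}

\paragraph{Step 1: the two currents are opposite on the wall.}
By \eqref{e2},
\begin{equation}\label{rint}
\rho hr=-\int_0^y(hp)_s\,dy .
\end{equation}
As $w\not\equiv0$, there is a first index $n\ge0$ with $p_n\not\equiv0$, and $r=O(y^{n+1})$. Order $n$ of \eqref{e4} reads $2\kappa\alpha_0p_n=0$. Hence $\alpha_0=0$.

When $f\ne0$, equation \eqref{e4} has the additional term $fp$, and the same argument gives $2\kappa\alpha_0+f\equiv0$. This is impossible at a zero of $\kappa$, which proves Proposition \ref{prop1}.

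\paragraph{Step 2: the water level at the wall is not steady.}
By \eqref{e1}, $\partial_th_0=-h_0\beta_1$. Suppose that $\beta_1\equiv0$. As $m\not\equiv0$, there is a largest $k\ge1$ such that $\alpha=O(y^k)$ and $\beta=O(y^{k+1})$. Equations \eqref{e1}, \eqref{e3} and the time derivative of \eqref{rint} give in turn
$$
h_t=O(y^k),\qquad p_t=O(y^{n+k}),\qquad r_t=O(y^{n+k+1}).
$$
Order $n+k$ of \eqref{e4} is then $2\kappa\alpha_kp_n=0$, so $\alpha_k=0$. The time derivative of \eqref{e6} gives $h_{ty}=O(y^k)$, so $\partial_th_k=0$. Order $k$ of \eqref{e1} now gives $\beta_{k+1}=0$. This contradicts the choice of $k$. Hence $\beta_1\not\equiv0$.

\paragraph{Step 3: the speed along the wall is constant.}
Order $0$ of \eqref{e3}, \eqref{e5}, \eqref{e6}, \eqref{e1} and \eqref{e2} gives
\begin{gather*}
p_0=b(s),\qquad h_0=H:=C(t)-\tfrac12b(s)^2,\qquad h_1=-\kappa b^2,\\
\beta_1=-C'/H,\qquad r_1=-b'+b^2b'/H
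\end{gather*}
for some functions $b$ and $C$. We have $b\not\equiv0$ by the choice of $\Gamma$, and $C'\not\equiv0$ by Step 2. Order $1$ of \eqref{e4} is
$\partial_tr_1+b\,\partial_s\beta_1+2\beta_1r_1+2\kappa b\alpha_1=0$, that is,
\begin{equation}\label{alpha1}
\kappa b\,\alpha_1=-C'b'\,\frac{H-2b^2}{H^2}.
\end{equation}
Near a zero of $b$ this would make $b'/b$ bounded, which is impossible for an analytic function. So $b$ has no zero. Exchanging $v$ and $\tilde v$ if necessary, $b>0$.

Suppose that $b$ is not constant. Let $\sigma=\int ds/b$, and let a dot denote $d/d\sigma$. Put
$$
B=\tfrac12b^2,\qquad \Lambda=\frac{b'}{\kappa b},\qquad N=2B\Lambda,\qquad
\Psi(\sigma,C)=\frac N{(C-B)^2}-\frac\Lambda{C-B}.
$$
We work on an interval of $\sigma$ where $\kappa\dot B\ne0$, and on an interval of time where $C'\neq0$. There we can write $C'^2=\Pi(C)$.

By \eqref{curl} and \eqref{alpha1}, $Q_0=-\alpha_1/H=\partial_t[\Psi(\sigma,C(t))]$. Order $0$ of \eqref{pv} is
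\begin{equation}\label{pv0}
\partial_tQ_0+\partial_\sigma R_0=0,\qquad \partial_tR_0+\partial_\sigma Q_0=0,
\end{equation}
so $Q_0$ solves the wave equation. Integrating it once in time,
\begin{equation}\label{wavePsi}
\Pi\,\Psi_{CC}+\tfrac12\Pi'\,\Psi_C=\Psi_{\sigma\sigma}+G(\sigma)
\end{equation}
for some function $G$.

Write \eqref{wavePsi} for two different values of $\sigma$. This is a linear system for $(\Pi,\Pi')$ whose coefficients are rational in $C$. Its determinant is a non-zero multiple of the Wronskian of the two functions $\Psi_C$. These have different poles, so the Wronskian is not zero. Hence $\Pi$ is a rational function, and \eqref{wavePsi} is an identity between rational functions of $C$.

We expand this identity at the pole $H=C-B=0$, after shrinking the interval so that $\Pi$ has no pole at $B(\sigma)$. Up to $O(1/H)$, and with $\Pi,\Pi',\Pi''$ evaluated at $B$, the two sides are
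\begin{gather*}
\frac{6N\Pi}{H^4}+\frac{5N\Pi'-2\Lambda\Pi}{H^3}+\frac{2N\Pi''-\frac32\Lambda\Pi'}{H^2},\\
\frac{6N\dot B^2}{H^4}+\frac{4\dot N\dot B+2N\ddot B-2\Lambda\dot B^2}{H^3}+\frac{\ddot N-2\dot\Lambda\dot B-\Lambda\ddot B}{H^2}.
\end{gather*}
The terms in $H^{-4}$ give $\Pi(B)=\dot B^2$, hence $\Pi'=2\ddot B$ and $\dot B\,\Pi''=2\dddot B$. The terms in $H^{-3}$ then give $\dot N\dot B=2N\ddot B$, so $N=c_1\dot B^2$ with a constant $c_1\ne0$. The terms in $H^{-2}$ give
$$
c_1(\dot B\dddot B-\ddot B^2)+\dot\Lambda\dot B-\Lambda\ddot B=0,
$$
so $(c_1\ddot B+\Lambda)/\dot B$ is constant. Since $\Lambda=c_1\dot B^2/(2B)$, this means that
$$
\sqrt B\,\dot B=c_3e^{c_2\sigma},\qquad c_3\ne0 .
$$
By analyticity this holds for all real $\sigma$. But $B$ is periodic, so $\dot B$ has a zero. This contradiction shows that $b$ is constant.

\paragraph{Step 4: the wall is a circle.}
Now $H=H(t)$ and $\alpha_1=r_1=Q_0=0$. By \eqref{pv0}, $R_0$ is a constant $q$. Put $\gamma(t)=\beta_1=-H'/H$ and $M(t)=b^2/H$, so that $M'=\gamma M$. Order $0$ of \eqref{curl} and order $1$ of \eqref{e1} and \eqref{e2} give
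\begin{equation}\label{second}
p_1=\kappa b-qH,\qquad \beta_2=\kappa\gamma\,(M+\tfrac12),\qquad r_2=\tfrac12\kappa'b\,(M-1).
\end{equation}
Order $2$ of \eqref{e4} is $\partial_tr_2+b\,\partial_s\beta_2+3\gamma r_2+2\kappa b\alpha_2=0$, that is,
$$
2\kappa\alpha_2=-\kappa'H^2\theta,\qquad \theta(t):=\gamma\,(3M-1)/H^2 .
$$
We have $\theta\not\equiv0$ because $H$ is not constant. Hence $L=\kappa'/\kappa$ is bounded, $\kappa$ has no zero, and $L$ has zero mean on $\Gamma$. Order $1$ of \eqref{curl} gives $Q_1/H=-2\alpha_2/H^2=L\theta$, and order $1$ of \eqref{pv} is
\begin{equation}\label{pv1}
\partial_t(Q_1/H)+b\,\partial_s(R_1/H)=0,\qquad \partial_t(R_1/H)+b\,\partial_s(Q_1/H)=0 .
\end{equation}

Suppose that $L\not\equiv0$. By \eqref{pv1}, $L\theta''=b^2L''\theta$. Since $L$ is periodic with zero mean, there is $k>0$ such that
$$
L''=-k^2L,\qquad \theta''=-k^2b^2\theta,\qquad \kappa=\kappa_*\exp\big(A\cos k(s-s_0)\big),
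$$
with constants $\kappa_*\ne0$, $A>0$ and $s_0$. We exclude this shape at the next order.

Let $\cT$ be the ring of trigonometric polynomials in $ks$ with coefficients analytic in $t$, and let $\cA=\cT[\kappa]$. Both $\cA$ and its ideal $\kappa\cA$ are stable under $\partial_t$ and $\partial_s$. The powers of $\kappa$ are linearly independent over $\cT$. Indeed, along $s=s_0+i\tau$ with $\tau\to+\infty$, $\kappa$ grows doubly exponentially, whereas a non-zero trigonometric polynomial is asymptotic to a single exponential. We write $u\simeq u'$ when $u-u'\in\kappa\cA$.

By \eqref{pv1}, $Q_1,R_1\in\cT$ and $\partial_sR_1=-HL\theta'/b$. We also know that $h_1\simeq\beta_2\simeq r_2\simeq0$ and $p_1\in\cA$. Order $1$ of \eqref{e6} and of \eqref{curl} gives
$$
h_2\simeq-\tfrac12(\gamma'+\gamma^2),\qquad p_2\simeq-\tfrac12HR_1 .
$$
Order $2$ of \eqref{e1} and \eqref{e2} then shows that $\beta_3,r_3\in\cA$, with
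$$
\partial_s\beta_3\simeq-\tfrac13\partial_s^2\alpha_2=-\frac{k^2H^2L\theta}{6},\qquad
r_3\simeq-\tfrac13\partial_sp_2\simeq-\frac{H^2L\theta'}{6b}.
$$
Order $3$ of \eqref{e4} is $\partial_tr_3+b\,\partial_s\beta_3+4\gamma r_3+2\kappa b\alpha_3\simeq0$. The terms in $k^2$ cancel, and we are left with
$$
\kappa\alpha_3\simeq\frac{\gamma H^2\theta'L}{6b^2}.
$$
Order $2$ of \eqref{curl} gives $HQ_2+3\alpha_3\in\cA$. Therefore
\begin{equation}\label{Q2}
\frac{Q_2}{H^2}-F(t)\,\frac L\kappa\in\cA,\qquad F=-\frac{\gamma\theta'}{2b^2H}.
\end{equation}
Here $F\not\equiv0$, because $\theta''=-k^2b^2\theta\not\equiv0$.

On the other hand, order $2$ of \eqref{pv} is
$$
\partial_tQ_2+2\gamma Q_2+b\,\partial_sR_2=-\beta_2Q_1-(p_1+\kappa b)\,\partial_sR_1-r_2R_1\in\cA,
$$
together with the same relation with $Q$ and $R$ exchanged. Dividing by $H^2$ and eliminating $R_2$, we obtain $(\partial_t^2-b^2\partial_s^2)(Q_2/H^2)\in\cA$. With \eqref{Q2}, this gives
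$$
F''L-b^2F\,(L''-3LL'+L^3)\in\kappa\cA .
$$
The left-hand side belongs to $\cT$, so it vanishes by the independence of the powers of $\kappa$. But $L^3$ contains the frequency $3k$, and no other term does. Thus $F\equiv0$, a contradiction. Hence $L\equiv0$, and $\Gamma$ is a circle.

\paragraph{Step 5: the flows are axisymmetric.}
We show by induction on $l\ge1$ that:
\begin{itemize}
\item $\alpha_i=0$ and $\partial_sh_i=\partial_sp_i=0$ for $i<l$;
\item $r_i=0$ and $\partial_s\beta_i=0$ for $i\le l$.
\end{itemize}
For $l=1$ this has been proved. Assume it for some $l$, and recall that $b$ and $\kappa$ are non-zero constants. Order $l$ of \eqref{e4} gives $\alpha_l=0$. Order $l-1$ of \eqref{e6} gives $\partial_sh_l=0$. Order $l$ of \eqref{e5} then gives $b\,\partial_sp_l=0$. Finally, order $l$ of \eqref{e2} and \eqref{e1} gives $r_{l+1}=0$ and $\partial_s\beta_{l+1}=0$. This completes the induction.

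Take the centre of $\Gamma$ as origin. By analytic continuation, throughout $\Omega$ the polar components of $h$, $m$ and $w$ have zero angular derivative, $m$ is radial, and $w$ is azimuthal.

Suppose that some arc of the wall were transverse to the circles centred at the origin. The condition $w\cdot{\bf n}=0$ would give $w=0$ on this arc. By rotation $w$ would vanish on an open set, hence everywhere. So the wall consists of circles centred at the origin, and $\Omega$ is a disc or an annulus. Since $v=m+w$ and $\tilde v=m-w$, we are in case (c). Theorem \ref{thm3} is proved.

\section{Conclusion}\label{sec:ccl}

The eddies which are invisible in the linearized water tank can generically be seen in the non-linear one. For generic smooth flows, the current is a local rational function of the surface history, and a symmetry-preserving observer recovers it in finite time away from the wall. For analytic flows which slip along the analytic wall of a non-rotating tank, time reversal and reflection account for all ambiguities.

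The following points remain open.
\begin{enumerate}
\item The equations $E_k=0$ are explicit, but $\cP$ and $\cQ$ come from an elimination argument and we have not computed them. We do not claim that the order $7$ is minimal.
\item The constant in \eqref{err} depends on the flow, and it cannot stay bounded near an ambiguous flow. We have made no numerical experiments, so the behaviour of the observer at realistic noise levels is unknown.
\item Theorem \ref{thm3} does not cover the non-rotating rectangle, nor flows which vanish on the whole wall. The latter case has additional local solutions. Let ${\bf e}$ be a unit vector transverse to an arc of the wall and pointing inwards, and let $d_{\bf e}(x)$ be the distance from the arc measured along ${\bf e}$. For $f=0$ and $t>0$, the pair $h=1/t$, $v=d_{\bf e}(x)\,{\bf e}/t$ is a solution near the arc for every such ${\bf e}$. We do not know whether ambiguities of this kind can occur in a whole tank.
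\end{enumerate}

\end{document}
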